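\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vc}{d_{\mathrm{VC}}}
\newcommand{\lit}{d_{\mathrm{LD}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Optimal Regret--Oracle Complexity Tradeoffs in Agnostic Online Learning with a Weak Consistency Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

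\begin{document}
\maketitle

\begin{abstract}
A weak consistency oracle reports one bit: whether some concept in the class fits a given labeled sample. Attias, Hanneke and Ramaswami used this oracle to turn a realizable online learner with mistake bound $M$ into an agnostic learner with regret $\cO(\sqrt{TM\log T})$. Their reduction has query complexity of order $T^{\vc+1}$, where $\vc$ is the VC dimension, and they left the optimal tradeoff between regret and queries open. We determine this tradeoff up to polylogarithmic factors. For fixed VC and Littlestone dimensions, the number of weak consistency queries that is necessary and sufficient for regret $R$ against an adaptive adversary is
\[
\tilde\Theta\big(T+(T/R)^{\vc}\big),
\]
for all $R$ from order $\sqrt{T\log T}$ up to $T/4$. In particular, near-optimal regret costs $\tilde\Theta(T+T^{\vc/2})$ queries. If the learner is not told the VC dimension, the exponent of $T/R$ rises by exactly one. We attain that rate by a black-box reduction, which keeps the regret $\cO(\sqrt{TM\log T})$ and lowers $T^{\vc+1}$ to $\tO(T^{(\vc+1)/2})$.
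\end{abstract}

\section{Introduction}

In online classification, a learner labels a stream of instances one at a time and is judged by its regret, the number of mistakes it makes beyond those of the best concept in a class $\cC$. The Littlestone dimension $\lit$ determines the optimal mistake bound on realizable data \cite{Lit88} and the optimal regret on arbitrary data \cite{BPS09,ABD21}. The algorithms behind these results need detailed knowledge of $\cC$, which has motivated the study of learners that reach the class only through an offline oracle.

Assos et al.\ \cite{AAD23} and Kozachinskiy and Steifer \cite{KS24} showed that an oracle returning a consistent concept suffices for $2^{\cO(\lit)}$ mistakes on realizable data. The same bound holds with the \emph{weak consistency oracle} of Daskalakis and Golowich \cite{DG24}, which only says whether such a concept exists, and an exponential dependence on $\lit$ is necessary \cite{AHR25}.

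For arbitrary data, the best known guarantee with this oracle is the \texttt{ADEPT} reduction of Attias, Hanneke and Ramaswami \cite{AHR26}. Given a base learner with mistake bound $M$, it has regret $\cO(\sqrt{TM\log T})$ over $T$ rounds and stores $\cO(T^{\vc})$ label sequences. With an oracle-based learner inside, it makes $\cO(T^{\vc+1})$ queries. A subsampled version has regret $\tO(T^{1-c/2})$ with $\cO(T^{1+c\vc})$ queries. On the other side, $\Omega(T)$ weak consistency queries are known to be necessary \cite{AHR25}, and the lower bound of \cite{AHR26}, which is for the stronger empirical risk minimization (ERM) oracle, concerns budgets below order $\sqrt T$. Neither bound shows that the exponent of $T$ must grow with the dimension. This leaves the following question.
\begin{center}
\emph{How many weak consistency queries does it take to achieve regret $R$ in $T$ rounds?}
\end{center}

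\paragraph{Our Contributions.}
We answer the question up to polylogarithmic factors; see Table~\ref{tab:results}.
\begin{enumerate}[leftmargin=*]
\item \textbf{A quadratically cheaper agnostic-to-realizable reduction (Section~\ref{sec:lamp}).}
For any deterministic base learner, we match the regret $\cO(\sqrt{TM\log T})$ of \texttt{ADEPT} against adaptive adversaries. The factor $T^{\vc+1}$ in the query bound becomes $\tO(T^{(\vc+1)/2})$, and the number of stored label sequences becomes $\tO(T^{\vc/2})$. The reduction does not need to know $\vc$.

\item \textbf{The optimal regret--query tradeoff (Section~\ref{sec:tradeoff}).}
When bounds on the two dimensions are known, regret $R$ is achievable with $\tO(T+(T/R)^{\vc})$ queries. Thus $\tO(T)$ queries give near-optimal regret when $\vc\le2$, and give regret $\tO(T^{1-1/\vc})$ otherwise. One ingredient lists all realizable labelings of $n$ points with $\tO(n^{\vc})$ queries. For known $\vc$, this improves the $\cO(n^{\vc+1})$ listing bound of \cite{AHR25}, and hence their query bound for transductive learning.

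\item \textbf{Matching lower bounds (Section~\ref{sec:lower}).}
Every learner needs $\Omega(T+(T/4R)^{\vc})$ queries, even against an oblivious adversary. A learner that must also work for classes of dimension $\vc+1$ needs $\Omega((T/4R)^{\vc+1})$ queries on a class of dimension $\vc$. So both of our upper bounds have the optimal exponent in their respective settings.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Regret $\tO(\sqrt T)$ & Regret $\tO(T^{1-c/2})$, $0<c<1$\\
\midrule
Previous upper bound \cite{AHR26} & $T^{\vc+1}$ & $T^{1+c\vc}$\\
Previous lower bound \cite{AHR25} & $T$ & $T$\\
\midrule
Tight bound, $\vc$ unknown & $T^{(\vc+1)/2}$ & $T+T^{c(\vc+1)/2}$\\
Tight bound, $\vc$ known & $T+T^{\vc/2}$ & $T+T^{c\vc/2}$\\
\bottomrule
\end{tabular}
\caption{Total weak consistency queries for fixed dimensions, up to polylogarithmic factors.}
\label{tab:results}
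\end{table}

Our upper bounds concern the expected total number of queries, and not running time. They include a power of $M\log T$ whose exponent is linear in the dimension, so they improve on \cite{AHR26} when $T$ is large relative to $M$. Further related work is discussed in Appendix~\ref{app:related}.

\section{The Learning Model: Online Prediction with a Weak Consistency Oracle}

Let $\cC\subseteq\{0,1\}^{\mathcal X}$ be a nonempty concept class. A labeled sample is \emph{realizable} if some concept in $\cC$ agrees with all of it.

\begin{definition}[Weak Consistency Oracle]
A query is a finite labeled sample. The answer is one bit that indicates whether the sample is realizable.
\end{definition}

The learner knows the horizon $T$ and may query the oracle at any time. Round $t$ has three steps.
\begin{enumerate}[itemsep=0pt]
\item The adversary fixes an example $(x_t,y_t)$ and shows $x_t$.
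\item The learner outputs a possibly random label $\hat y_t$.
\item The learner is shown $y_t$.
\end{enumerate}
The adversary may be adaptive. Our upper bounds allow it to see all predictions, queries and random bits from earlier rounds. Write $\ell_t(\beta)=\I[\beta\ne y_t]$ and
\[
\Reg_T=\sum_{t=1}^T\ell_t(\hat y_t)-\min_{c\in\cC}\sum_{t=1}^T\ell_t(c(x_t)).
\]
As in \cite{AHR26}, the regret and query complexity of a learner on a family of classes are the suprema, over classes and adversaries, of $\E[\Reg_T]$ and of the expected total number of queries.

For $1\le v\le d$, let $\mathcal F_{v,d}$ be the family of classes on an infinite domain with $\vc\le v$ and $\lit\le d$. The notation $\tO,\tilde\Theta$ treats the dimensions and $M$ as fixed and hides powers of $\log T$. Constants in $\cO(\cdot)$ in formal statements are universal.

\section{Background: Dynamic Pruning and its Suboptimality}

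The reduction of \cite{BPS09} runs exponential weights over guesses of the rounds on which a base learner errs. \texttt{ADEPT} groups these guesses by the pseudo-label prefix they produce and deletes the unrealizable prefixes. Sauer's lemma leaves $\cO(T^{\vc})$ of them, and each is extended on every round. There are three sources of waste. To describe them, put $n=T/R$.

\paragraph{Bottleneck 1: prefixes are too precise.}
Concepts that differ on fewer than $R$ rounds need not be distinguished, so it is enough to label a sample of about $n$ rounds. This leaves $n^{\vc}$ prefixes. However, estimating a loss to within $R$ takes about $n^2$ sampled rounds. The subsampled version of \texttt{ADEPT} uses one sample for both purposes and so keeps $n^{2\vc}$ prefixes.

\paragraph{Bottleneck 2: every prefix is kept up to date.}
Only one prefix is followed on each round. The others are updated because any of them might suddenly become good.

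\paragraph{Bottleneck 3: a query advances a prefix by one point.}
Extending $n^{\vc}$ prefixes across $n$ points in this way already costs $n^{\vc+1}$ queries.

\paragraph{Removing the bottlenecks.}
For the first, we approximate each prefix by a chain of coarser predictors. Coarse predictors are few and can be evaluated often. Fine predictors are many, but rarely differ from the previous member of the chain, so sparse samples estimate the difference well. This is a multilevel estimator in the style of \cite{Gil08,RG15}.

For the second, we run a copy of the algorithm on short blocks as a fallback. No concept gains much over the fallback within a block, so old weights are good enough for rejection sampling. Using a short-horizon learner to limit such gains is an idea of Peng and Zhang \cite{PZ23}.

The third bottleneck can be removed only when the VC dimension is known. We do this in Section~\ref{sec:tradeoff}.

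\section{Lazy Multilevel Pruning}\label{sec:lamp}

We use a slightly more general kind of base learner, which may also look at the unlabeled instances that have gone by.

\begin{definition}[Stream Learner]\label{def:stream}
Given a stream $z_1,z_2,\ldots$ of instances, a \emph{record} is a list of pairs $(i,\beta)$ with increasing positions $i$ and labels $\beta$. A \emph{stream learner} is a deterministic rule $\cB(s;z_{1:i})\in\{0,1\}$, defined for valid records $s$ and positions $i$ after those in $s$. Validity is defined inductively. The empty record is valid. Appending $(i,\beta)$ to a valid $s$ gives a valid record if $\beta\ne\cB(s;z_{1:i})$ and the resulting labeled sample is realizable. The learner has \emph{mistake bound} $M$ if valid records have at most $M$ entries.

To \emph{train} $\cB$ on a realizable labeling of some positions, start from the empty record, visit those positions in order, and append each one whose label differs from the current prediction.
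\end{definition}

A deterministic online learner $\cA$ with mistake bound $M$ gives a stream learner with the same bound: run $\cA$ on the examples in $s$, and then predict on $z_i$.

\paragraph{Algorithm Overview.}
Given $T$, $M$ and a target regret $R$, set
\begin{equation}\label{eq:params}
\lambda=\lceil (M+4)\log_2(T+1)\rceil,\qquad b=(16\lambda)^2,\qquad
L_k=\lceil T/b^k\rceil,\qquad \eta_k=\frac{17\lambda}{R}\,b^{k/2}.
\end{equation}
A \emph{copy of depth $k$} runs on a window of at most $L_k$ consecutive rounds. The actual learner is the copy of depth $0$ on $[T]$. If $L_k=1$ or $\eta_k>1/8$, the copy is \emph{trivial} and always predicts $0$. Otherwise it cuts its window into at most $b$ \emph{blocks} of length $L_{k+1}$, the last possibly shorter. On each block it runs a fresh copy of depth $k+1$, its \emph{fallback}, whose predictions are denoted by $a_t$.

Fix a nontrivial copy and write $\eta=\eta_k$. Let $J$ be the largest positive integer with
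\begin{equation}\label{eq:J}
32\lambda^2b\,\eta\,2^J\le1,
\end{equation}
or $0$ if there is none. At the end of round $t$, the copy draws a fresh integer $G_t\ge0$ with $\PP(G_t\ge i)=2^{-i}$. This defines nested samples $X_i=\{t:G_t\ge i\}$ of its window.

For each \emph{level} $j=0,\ldots,J$, the copy has a stream learner $\cB_j$ with mistake bound $M$, whose stream is $(x_\tau)_{\tau\in X_j}$. We name positions by their rounds. Let $\cB_j(s,t)$ be the prediction with record $s$ on the stream $(x_\tau)_{\tau\in X_j,\,\tau<t}$ followed by $x_t$. This is defined whether or not $t\in X_j$, and it does not depend on $G_t$.

\paragraph{Prefixes and their approximations.}
During a block $B$, the copy holds a fixed set $V$ of \emph{active prefixes}. Each $u\in V$ is a realizable labeling of some rounds of $X_J$ before $B$. It has a weight $w(u)>0$ and a valid record $s(u)\subseteq u$ for $\cB_J$. Its prediction on round $t\in B$ is
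\[
f_J(u,t)=\cB_J(s(u),t).
\]
Call $u$ \emph{consistent at $t$} if $u$, together with the labels $f_J(u,\tau)$ for $\tau\in B\cap X_J$ with $\tau<t$, is realizable. In that case, for each $j<J$, train $\cB_j$ on those of these labels that have $\tau\in X_{2J-j}$. Let $f_j(u,t)$ be its resulting prediction on round $t$. Thus level $j$ is trained at rate $2^{j-2J}$, and it will be evaluated at rate $2^{-j}$.

\paragraph{Loss estimates and multipliers.}
For $u$ consistent at $t$, define
\begin{equation}\label{eq:est}
\hat\ell_t(u)=\ell_t(f_0(u,t))+\xi_t(u),\qquad
\xi_t(u)=\sum_{j=1}^J2^{j+1}\,\I[G_t=j]\,\big(\ell_t(f_j(u,t))-\ell_t(f_{j-1}(u,t))\big).
\end{equation}
Since $\PP(G_t=j)=2^{-j-1}$, the mean of $\hat\ell_t(u)$ over $G_t$ is $\ell_t(f_J(u,t))$. The \emph{multiplier} $\omega_t(u)$ equals $1$ on the first round of $B$ and then follows the Prod update \cite{CMS07} relative to the fallback:
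\begin{equation}\label{eq:prod}
\omega_{t+1}(u)=\omega_t(u)\big(1+\eta(\ell_t(a_t)-\hat\ell_t(u))\big).
\end{equation}
There is one exception. If the right side exceeds $8$, or if $u$ is not consistent at $t+1$, the multiplier becomes $0$ and stays $0$ for the rest of the block. These quantities are defined for every prefix, but are computed only when the algorithm \emph{evaluates} that prefix.

\paragraph{Children.}
Let $e$ be the last round of $B$, and let $\alpha=1/(b(T+1))$. The children of $u$ extend it as follows.
\begin{itemize}[leftmargin=*]
\item The child $u^\infty$ adds the labels $f_J(u,t)$ for all $t\in B\cap X_J$. It keeps the record $s(u)$ and has weight $w(u)(\omega_{e+1}(u)+\alpha)$.
\item For each $\theta\in B\cap X_J$, the child $u^\theta$ adds the labels $f_J(u,t)$ for $t\in B\cap X_J$ with $t<\theta$, and the label $1-f_J(u,\theta)$ at $\theta$. This last pair is appended to its record. It has weight $\alpha w(u)$.
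\end{itemize}

\begin{algorithm}[ht]
\caption{Lazy Multilevel Pruning (\texttt{LAMP}), one nontrivial copy of depth $k$}\label{alg:lamp}
\textbf{Subroutines:} Stream learners $\cB_0,\ldots,\cB_J$; weak consistency oracle.\\
\textbf{Initialize:} $V=\{\emptyset\}$, with weight $1$ and the empty record.\\[2pt]
\textbf{For} each block $B$ of the window:
\begin{enumerate}[itemsep=1pt]
\item Start a copy of depth $k+1$ on $B$. Let $Z=\sum_{u\in V}w(u)$.
\item \textbf{For} each $t\in B$:
\begin{enumerate}[itemsep=1pt]
\item Receive $x_t$ and obtain the fallback's prediction $a_t$.
\item \textbf{Predict:} Repeat the following trial, with fresh randomness, until it produces an output. With probability $1/(8b+1)$, output $a_t$. Otherwise draw $u\in V$ with probability $w(u)/Z$, evaluate it, and output $f_J(u,t)$ with probability $\omega_t(u)/8$.
\item Receive $y_t$, pass it to the fallback, and draw $G_t$.
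\end{enumerate}
\item \textbf{Rebuild:} List the realizable labelings of the rounds in $X_J$ so far. Evaluate every $u\in V$, and replace it by its realizable children.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main Theorem: Regret, Active Prefixes, and Queries]\label{thm:main}
Let $\cC$ have VC dimension $\vc\ge1$. Let $\cA$ be a deterministic learner that, on realizable sequences, makes at most $M$ mistakes and at most $Q_{\cA}$ weak consistency queries per round. Let $\lambda=\Theta(M\log T)$ be as in \eqref{eq:params}, and let $17\sqrt{\lambda T}\le R\le T$. Against every adaptive adversary, and without being given $\vc$, \texttt{LAMP} with base learner $\cA$ satisfies:
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \underline{Regret:} $\E[\Reg_T]\le R$.
\item \underline{Active Prefixes:} On each round, the expected number of active prefixes over all running copies is at most $\lambda^{\cO(\vc)}(T/R)^{\vc}$.
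\item \underline{Query Complexity:} The expected total number of queries is at most
\[
\lambda^{\cO(\vc)}\big(T+(T/R)^{\vc+1}\big)(1+Q_{\cA}).
\]
\end{itemize}
\end{theorem}

\paragraph{Consequences of the Main Theorem.}
The smallest allowed $R$ gives a direct comparison with the main theorem of \cite{AHR26}. (If $17\sqrt{\lambda T}>T$, constant prediction already has the regret below.)

\begin{corollary}[The Regret of \texttt{ADEPT} at Square-Root Cost]
Expected regret $\cO(\sqrt{TM\log T})$ is achievable with $(M\log T)^{\cO(\vc)}\,T^{(\vc+1)/2}(1+Q_{\cA})$ queries and $(M\log T)^{\cO(\vc)}\,T^{\vc/2}$ active prefixes, both in expectation.
\end{corollary}

The corresponding bounds for \texttt{ADEPT} are $\cO(T^{\vc+1}(1+Q_{\cA}))$ and $\cO(T^{\vc})$. Our count of prefixes does not include the stored data or cached predictions. Appendix~\ref{app:main} contains the complete proof.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
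\underline{Potential:} The sampler follows $u$ with probability proportional to $w(u)\omega_t(u)$, and follows the fallback with probability proportional to $Z/b$. The estimates are unbiased, so the sum of these weights controls the copy's loss relative to the fallback.

\underline{Accuracy along the comparator:} Prod requires accurate estimates only for the prefix that agrees with the comparator. Its level-$j$ predictor departs from the comparator on $\cO(\lambda2^{2J-j})$ rounds of a block and is sampled at rate $2^{-j}$. Each level therefore contributes variance $\cO(\lambda4^J)$, which is negligible by \eqref{eq:J}.

\underline{Induction on depth:} The fallback has regret at most $1/\eta$ throughout its block. So the comparator's multiplier is not capped while its sampled predictions are correct. In at most $M$ blocks a sampled prediction is wrong, and each of these costs $\cO(\log T)/\eta$.

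\underline{Counting:} At depth $0$, level $j$ has about $(T2^{j-2J})^{\vc}$ records and a stream of about $T2^{-j}$ points. Since $T2^{-J}=\tO(T/R)$, caching gives the query bound. The deeper copies together cost no more, up to logarithmic factors.
\end{proof}

\subsection{The Optimal Tradeoff between Oracle Calls and Regret}\label{sec:tradeoff}

With known dimensions, the same algorithm can be implemented with a further saving of a factor $T/R$ in the second term.

\begin{theorem}[Optimal Oracle--Regret Tradeoff]\label{thm:optimal}
There is a universal constant $C$ such that the following holds. For all $1\le v\le d$, $T\ge2$ and $C\,16^d\sqrt{T\log T}\le R\le T$, some learner that uses only the weak consistency oracle has regret at most $R$ on $\mathcal F_{v,d}$ against adaptive adversaries, with query complexity at most
\[
(2^d\log T)^{\cO(d)}\,\big(T+(T/R)^{v}\big).
\]
\end{theorem}

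Two operations have to be made cheaper. The first is listing the realizable labelings of $n$ points. There are about $n^{v+1}$ patterns on $v+1$ points to rule out. However, two absent patterns on the same points give a polynomial of degree at most $v$ that vanishes on the class, and only a basis of these polynomials needs to be tested. The second is running a base learner along a stream. We construct a learner whose internal labels can be guessed over long stretches and checked with one query per stretch. Both constructions are in Appendix~\ref{app:optimal}.

\section{Lower Bounds for Weak Consistency Queries}\label{sec:lower}

\begin{theorem}[Query Lower Bounds]\label{thm:lower}
Let $v\ge1$ and $1\le R\le T/4$. The following hold for randomized learners, even against oblivious adversaries.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A learner with regret at most $R$ on $\mathcal F_{v,v}$ has query complexity at least
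\[
\max\Big\{\frac1{144}\Big(\frac T{4R}\Big)^{v},\ \frac T{12}-\frac12\Big\}.
\]
\item A learner with regret at most $R$ on $\mathcal F_{v+1,v+1}$ has query complexity at least $\frac16(T/4R)^{v+1}$ on the single class $\{\mathbf 1_A:|A|\le v\}$, which has $\vc=\lit=v$.
\end{enumerate}
\end{theorem}

The linear term in (a) is essentially due to \cite{AHR25}; we include a short proof for expected query counts.

\begin{corollary}[Minimax Query Complexity]
Fix $1\le v\le d$. For $C\,16^d\sqrt{T\log T}\le R\le T/4$, the least query complexity of a learner with regret at most $R$ on $\mathcal F_{v,d}$ is $\tilde\Theta(T+(T/R)^v)$.
\end{corollary}

Part (b) explains the extra factor in Theorem~\ref{thm:main}. With the base learner of \cite{AHR25}, that theorem gives a learner that needs only a bound $d$ on $\lit$. For every $v<d$, part (b) shows that no such learner has a smaller exponent than $v+1$ on classes of VC dimension $v$.

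\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Present distinct points with fair random labels. Form a hidden set $S$ by keeping each positive point with probability $4R/T$. The class contains $S$ and all sets of fewer than $k$ points. The concept $S$ beats random guessing by $2R$ in expectation, so the learner must detect it. A query is affected by $S$ only if it labels at least $k$ points positive and all of them lie in $S$. Before the first such query, each attempt succeeds with probability at most $(4R/T)^k$. Take $k=v$ for (a) and $k=v+1$ for (b). The complete proof is in Appendix~\ref{app:lower}.
\end{proof}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Stronger Oracles.}
ERM oracles give efficient learners for stochastic or smoothed instances \cite{BH26,VBRS26}. Lower bounds for optimization oracles are known for finite expert classes \cite{HK16}, learning with simulators \cite{VSGR26}, and realizable transductive learning \cite{Wu26}. Li \cite{Li26} compares weak consistency with oracles that return a concept, for thresholds on an unknown order. Our lower bounds do not apply to an agnostic ERM oracle, which could return the hidden set directly.

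\paragraph{Origins of the Techniques.}
Pruning pseudo-label prefixes and counting them by Sauer's lemma is the approach of \cite{AHR26}. Subsampling in agnostic-to-realizable reductions appears in \cite{RST23,AHR26}. The estimator \eqref{eq:est} has the form of the single-term estimator of \cite{RG15}, and chaining has been combined with partial feedback in \cite{CGGG17}. Prod relative to a baseline learner is used in \cite{SNL14}. Recursion on a baseline appears in \cite{PZ23}, and more recently in \cite{Few26}, for experts problems with oblivious adversaries. Cancelling the leading terms of two indicator polynomials comes from work on forbidden configurations \cite{AFFS05}. Representing a concept by a labeling that is extended through weak consistency queries is from \cite{AHR25}.

\section{Additional Preliminaries}

The VC dimension is the largest number of points on which $\cC$ realizes every labeling. The Littlestone dimension is the largest depth of a complete binary tree of instances all of whose root-to-leaf labelings are realizable. If a deterministic learner has mistake bound $M$, then $\vc\le\lit\le M$ \cite{Lit88}. We use Sauer's lemma in the following form: if $\vc\le v$, any sequence of $n$ instances has at most $(n+1)^v$ realizable labelings. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

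\begin{lemma}\label{lem:conc}
Let $\E_t$ denote conditional expectations along a filtration, and let $Y_t\in[-1,1]$ be measurable at time $t+1$. With probability at least $1-e^{-\lambda}$, for all $\tau$,
\[
\sum_{t\le\tau}Y_t\le\lambda+\sum_{t\le\tau}\E_t[Y_t+Y_t^2].
\]
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\big(\sum_{t\le\tau}(Y_t-\E_t[Y_t+Y_t^2])\big)$ is a supermartingale. Apply Ville's inequality.
\end{proof}

\begin{lemma}\label{lem:moment}
If $X$ is binomial with mean at most $\mu$, then $\E(1+X)^r\le(r(1+\mu))^r$ for every integer $r\ge1$.
\end{lemma}
\begin{proof}
For nonnegative nondecreasing $g$, we have $\E[Xg(X)]\le\mu\,\E g(X+1)$. Hence $\E(X+a)^r\le(\mu+a)\,\E(X+a+1)^{r-1}$ for $a\ge1$. Iterating from $a=1$ gives the bound $\prod_{a=1}^r(\mu+a)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lemmas in this appendix hold for arbitrary stream learners $\cB_j$ with mistake bound $M$, so they also apply in Appendix~\ref{app:optimal}. We first bound a potential (Lemma~\ref{lem:potential}) and the estimation error (Lemma~\ref{lem:accuracy}). We then derive the regret bound (Lemma~\ref{lem:regret}) and count the work (Lemmas~\ref{lem:work} and~\ref{lem:sum}).

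\paragraph{Parameters.}
The assumption $17\sqrt{\lambda T}\le R\le T$ gives $T\ge289\lambda$, $b\le T^2$ and $\eta_k\ge1/T$. If $L_k\ge2$, then $b^k<T$ and $L_k\le2T/b^k$, so
\begin{equation}\label{eq:scale}
\eta_k^2L_k\le2\lambda,\qquad \eta_kL_k\le34\lambda\,(T/R)\,b^{-k/2}.
\end{equation}
There are at most $\lambda$ nontrivial depths. In a nontrivial copy,
\begin{equation}\label{eq:Jbounds}
J\le\log_2T\le\lambda,\qquad 2^{-J}\le64\lambda^2b\,\eta.
\end{equation}
Moreover $|\eta(\ell_t(a_t)-\hat\ell_t(u))|\le\eta+\eta|\xi_t(u)|\le\frac18+\frac1{16}<\frac12$. In particular, all multipliers lie in $[0,8]$.

When we discuss one copy, $\hat y_t$ is that copy's output, and sums over rounds are restricted to its window. The expectation $\E_t$ conditions on everything before round $t$, on $(x_t,y_t)$, and on $a_t$. Under this conditioning, $\hat y_t$ and $G_t$ are independent.

\begin{lemma}[Active Prefixes]\label{lem:prefixes}
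At the start of a block, every realizable labeling of the earlier rounds of $X_J$ extends exactly one active prefix. Consequently $1\le|V|\le(1+|X_J|)^{\vc}$.
\end{lemma}
\begin{proof}
Use induction over blocks. A labeling that extends $u$ either agrees with $f_J(u,\cdot)$ on $B\cap X_J$ or has a first disagreement $\theta$. It therefore extends exactly one child of $u$, and that child is kept if the labeling is realizable. Every active prefix is extended by some realizable labeling, so Sauer's lemma bounds $|V|$.
\end{proof}

For a round $t$, using the active set and weights of its block, define
\[
\Phi_t=\frac Zb+\sum_{u\in V}w(u)\,\omega_t(u),\qquad
\Phi_t^+=\frac Zb+\sum_{u\in V}w(u)\,\omega_{t+1}(u).
\]

\begin{lemma}[Potential Bound]\label{lem:potential}
For a nontrivial copy of depth $k$, with probability at least $1-e^{-\lambda}$, every round $\tau$ of its window satisfies
\[
\ln\Phi_\tau^++\eta\sum_{t\le\tau}\big(\ell_t(\hat y_t)-\ell_t(a_t)\big)\le\lambda+\eta^2L_k+1.
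\]
\end{lemma}
\begin{proof}
A trial selects the fallback with probability $\frac1{8b+1}$, and accepts $u$ with probability $\frac1{8b+1}\cdot\frac{b\,w(u)\omega_t(u)}Z$. So the copy follows the fallback with probability $Z/(b\Phi_t)$ and follows $u$ with probability $w(u)\omega_t(u)/\Phi_t$.

Put $\delta_t=\ell_t(\hat y_t)-\ell_t(a_t)$. Setting a multiplier to zero can only lower $\Phi_t^+$, and \eqref{eq:est} is unbiased. Therefore
\[
\E_t\Phi_t^+\le\Phi_t+\eta\sum_{u\in V}w(u)\omega_t(u)\big(\ell_t(a_t)-\ell_t(f_J(u,t))\big)
=\Phi_t(1-\eta\E_t\delta_t)\le\Phi_te^{-\eta\E_t\delta_t}.
\]
Hoeffding's lemma gives $\E_te^{\eta\delta_t}\le e^{\eta\E_t\delta_t+\eta^2}$. Conditionally, $\Phi_t^+$ is a function of $G_t$ and is thus independent of $\delta_t$. Hence $\E_t[\Phi_t^+e^{\eta\delta_t-\eta^2}]\le\Phi_t$.

On the first round, $\Phi_t=1+1/b$. Inside a block, $\Phi_{t+1}=\Phi_t^+$. If $t$ ends a block, each prefix has at most $T+1$ children, so the new total weight is at most $\Phi_t^+$ and $\Phi_{t+1}\le(1+1/b)\Phi_t^+$. Let $i(\tau)\in\{1,\ldots,b\}$ be the index of the block containing $\tau$. Then
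\[
(1+1/b)^{-i(\tau)}\,\Phi_\tau^+\exp\Big(\sum_{t\le\tau}(\eta\delta_t-\eta^2)\Big),
\]
with initial value $1$, is a nonnegative supermartingale. Ville's inequality and $(1+1/b)^b\le e$ finish the proof.
\end{proof}

A \emph{comparator} is a fixed rule that produces labels $c_t=c_t(x_{1:t})$ such that $(x_t,c_t)_{t\le T}$ is always realizable. Given a comparator and a block $B$, let $u^*$ be the active prefix that agrees with it. Let $\theta$ be the first round in $B\cap X_J$ with $f_J(u^*,\theta)\ne c_\theta$, or $\infty$ if there is none. The prefix $u^*$ is consistent at every $t\le\theta$. Thus $\hat\ell_t(u^*)$ is defined on these rounds, whatever the value of its multiplier.

\begin{lemma}[Accuracy of the Multilevel Estimate]\label{lem:accuracy}
Fix a comparator and a block $B$ of a nontrivial copy. With probability at least $1-(J+4)e^{-\lambda}$, every $\tau\in B$ with $\tau<\theta$ satisfies
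\[
\eta\,\Big|\sum_{t\in B,\,t\le\tau}\big(\hat\ell_t(u^*)-\ell_t(c_t)\big)\Big|
+2\eta^2\sum_{t\in B,\,t\le\tau}\xi_t(u^*)^2\le\frac1b.
\]
\end{lemma}
\begin{proof}
If $J=0$, every round lies in $X_J$ and the left side is zero. Assume $J\ge1$. All sums below are over rounds of $B$. The event $\{t\le\theta\}$ is determined before round $t$. Put $\xi_t=\xi_t(u^*)$ for $t\le\theta$ and $\xi_t=0$ afterwards. For $0\le j\le J$, let
\[
D_{j,t}=\I[t\le\theta\text{ and }f_j(u^*,t)\ne c_t].
\]

At most $M+1\le\lambda$ rounds have both $D_{j,t}=1$ and $t\in X_{2J-j}$. For $j=J$, only $\theta$ can be such a round. For $j<J$, each such round before $\theta$ has $f_J(u^*,t)=c_t$, so it adds an entry to a valid level-$j$ record. Apply Lemma~\ref{lem:conc} to $Y_t=-\frac12D_{j,t}\I[G_t\ge2J-j]$, for which $\E_t[Y_t+Y_t^2]=-\frac142^{j-2J}D_{j,t}$. Outside an event of probability $(J+1)e^{-\lambda}$, we obtain
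\begin{equation}\label{eq:disagree}
\sum_tD_{j,t}\le6\lambda\,2^{2J-j}\qquad\text{for all }j=0,\ldots,J.
\end{equation}

Let $\kappa=2^{J+1}$, so that $|\xi_t|\le\kappa$. When \eqref{eq:disagree} holds,
\[
\sum_t\E_t\xi_t^2\le\sum_{j=1}^J2^{j+1}\sum_t(D_{j,t}+D_{j-1,t})\le36\lambda J4^J=9\lambda J\kappa^2.
\]
Now apply Lemma~\ref{lem:conc} to $\xi_t/\kappa$, $-\xi_t/\kappa$ and $\xi_t^2/\kappa^2$. Outside a further event of probability $3e^{-\lambda}$, for all $\tau$,
\[
\Big|\sum_{t\le\tau}(\xi_t-\E_t\xi_t)\Big|\le\kappa(9\lambda J+\lambda)\le20\lambda J2^J,
\qquad
\sum_{t\le\tau}\xi_t^2\le\kappa^2(18\lambda J+\lambda)\le76\lambda J4^J.
\]
For $t\le\theta$, we have $\hat\ell_t(u^*)=\ell_t(f_J(u^*,t))+\xi_t-\E_t\xi_t$. By \eqref{eq:disagree}, replacing $f_J(u^*,t)$ by $c_t$ changes the cumulative loss by at most $6\lambda2^J$. Using \eqref{eq:J} and $J\le\lambda$, the quantity in the lemma is at most
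\[
26\lambda J\,\eta2^J+152\lambda J(\eta2^J)^2\le\frac{26}{32b}+\frac{152}{1024b}<\frac1b.\qedhere
\]
\end{proof}

\begin{lemma}[Regret]\label{lem:regret}
\texttt{LAMP} satisfies $\E[\Reg_T]\le R$.
\end{lemma}
\begin{proof}
Fix a comparator, and suppose that the conclusions of Lemmas~\ref{lem:potential} and~\ref{lem:accuracy} hold for all nontrivial copies and their blocks. Each depth has at most $T$ copies and $T$ blocks. So this fails with probability at most $\lambda T(\lambda+5)e^{-\lambda}\le T^3e^{-\lambda}$. We prove by downward induction on $k$ that, whenever $L_k\ge2$, every copy of depth $k$ satisfies
\begin{equation}\label{eq:induct}
\sum_{t\le\tau}\big(\ell_t(\hat y_t)-\ell_t(c_t)\big)\le\frac{16\lambda}{\eta_k}
\qquad\text{for all $\tau$ in its window.}
\end{equation}
If the copy is trivial, then $\eta_k>1/8$, and \eqref{eq:scale} gives $L_k\le2\lambda/\eta_k^2\le16\lambda/\eta_k$.

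Consider a nontrivial copy. For a block $B$ and $\tau\in B$, put
\[
g_B(\tau)=\sum_{t\in B,\,t\le\tau}\big(\ell_t(a_t)-\ell_t(c_t)\big).
\]
Then $\eta g_B(\tau)\le1$. This is immediate if $L_{k+1}=1$. Otherwise it follows from \eqref{eq:induct} for the fallback, since $\eta_{k+1}=16\lambda\eta$.

Suppose that $\tau<\theta$. We use $z-z^2\le\ln(1+z)\le z$ for $|z|\le\frac12$, and $(\ell_t(a_t)-\hat\ell_t(u^*))^2\le2+2\xi_t(u^*)^2$. Lemma~\ref{lem:accuracy} gives
\[
\eta g_B(\tau)-2\eta^2|B|-\frac1b
\le\sum_{t\in B,\,t\le\tau}\ln\big(1+\eta(\ell_t(a_t)-\hat\ell_t(u^*))\big)
\le\eta g_B(\tau)+\frac1b<\ln8.
\]
The upper bound holds for every $\tau<\theta$, and $u^*$ is consistent at $\tau+1$. So its multiplier has not been set to zero, and
\begin{equation}\label{eq:clean}
\ln\omega_{\tau+1}(u^*)\ge\eta g_B(\tau)-2\eta^2|B|-1/b\qquad(\tau<\theta).
\end{equation}
For $\tau\ge\theta$ we use instead
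\begin{equation}\label{eq:unclean}
\ln\alpha\ge\eta g_B(\tau)-1-\ln(1/\alpha).
\end{equation}

Now fix $\tau$ in the window, and follow the prefixes that agree with the comparator. Across a completed block, their weight is multiplied by at least the final multiplier if $\theta=\infty$, and by $\alpha$ otherwise. In the block containing $\tau$, we have both $\Phi_\tau^+\ge w(u^*)\omega_{\tau+1}(u^*)$ and $\Phi_\tau^+\ge Z/b\ge\alpha w(u^*)$. At most $M$ blocks have $\theta<\infty$, because each adds an entry to a valid level-$J$ record. Summing \eqref{eq:clean} and \eqref{eq:unclean} over the at most $b$ blocks gives
\[
\ln\Phi_\tau^+\ge\eta\sum_{t\le\tau}\big(\ell_t(a_t)-\ell_t(c_t)\big)-2\eta^2L_k-1-M\big(1+\ln(1/\alpha)\big).
\]
Since $b\le T^2$, we have $M(1+\ln(1/\alpha))\le4M\ln(T+1)\le4\lambda$. Together with Lemma~\ref{lem:potential} and \eqref{eq:scale}, this yields
\[
\eta\sum_{t\le\tau}\big(\ell_t(\hat y_t)-\ell_t(c_t)\big)\le\lambda+3\eta^2L_k+2+4\lambda\le16\lambda,
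\]
which proves \eqref{eq:induct}.

It remains to cover $\cC$ by comparators, as in \cite{BPS09}. Fix a deterministic online learner with mistake bound $M$, such as a stream learner trained on every position. For each $F\subseteq[T]$ with $|F|\le M$, define $c_t$ recursively as follows. Take the learner's prediction on $x_t$ after the examples $(x_\tau,c_\tau)_{\tau<t}$, and flip it if $t\in F$. If the resulting sequence is unrealizable, use the other label. This defines at most $(T+1)^M$ comparators. On every sequence of instances, each concept agrees with one of them: let $F$ be the set of rounds on which the learner errs on that concept.

By a union bound, $\Reg_T\le16\lambda/\eta_0=16R/17$ except with probability $(T+1)^{M+3}e^{-\lambda}\le1/(T+1)$. Hence $\E[\Reg_T]\le16R/17+1\le R$.
\end{proof}

To count queries, we isolate the way in which stream learners are used. Let $z_{1:n}$ be the current stream. A \emph{scan} of a valid record $s$, with an extra instance $x$, returns $\cB(s;z_{1:i})$ for all positions $i\le n$ after those in $s$, together with $\cB(s;(z_{1:n},x))$. It does not append $x$ to the stream.

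Let $v$ be an integer with $\max\{1,\vc\}\le v\le\lambda$. For a nontrivial copy of depth $k$, put
\[
L=L_k,\qquad N=1+L2^{-J},\qquad \mu_j=1+L2^{j-2J}\le N,\qquad n_i=|X_i|.
\]
Let $m_j$ be the number of distinct records that the copy scans at level $j$.

\begin{lemma}[Work of One Copy]\label{lem:work}
Apart from its fallback and its at most $b$ listings, a copy can be implemented with $\lambda^{\cO(v)}(L+N^v)$ scans and direct oracle queries in expectation. Moreover,
\[
\E[n_jm_j]\le\lambda^{\cO(v)}(1+L2^{-j})\,\mu_j^v\qquad(0\le j\le J).
\]
\end{lemma}
\begin{proof}
To evaluate $u$ on round $t$, scan $s(u)$ at level $J$ with extra instance $x_t$. Test consistency at $t$ with one query. If the test fails, then $\omega_t(u)=0$. Otherwise $u$ was also consistent on all earlier rounds of the block. For each $j<J$, replay the training at level $j$: scan the current record, find the next training round on which it disagrees with $f_J(u,\cdot)$, append that round, and repeat. This takes at most $M+1$ scans and gives $f_j(u,\tau)$ for all earlier $\tau\in B\cap X_j$. If $G_\tau=j\ge1$, then $\tau\in X_j\subseteq X_{j-1}$. So these values determine every estimate \eqref{eq:est} and the whole history of the multiplier.

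An evaluation during a rebuild works in the same way, with an arbitrary extra instance. The listing then determines which children are realizable, without further queries.

Each trial ends the sampling with probability at least $1/(8b+1)$. Each $n_i$ is binomial with mean at most $L2^{-i}$, whatever the adversary does. By Lemmas~\ref{lem:prefixes} and~\ref{lem:moment}, the expected number of evaluations is at most $(8b+1)L+b(vN)^v$. Each uses one query and at most $1+J(M+1)$ scans. This proves the first claim.

For the second claim, we show that
\[
m_j\le b(M+1)(1+n_{2J-j})^v.
\]
For $j=J$, this follows from Lemma~\ref{lem:prefixes}. For $j<J$, a record scanned in block $B$ comes from training on a realizable labeling of an initial part of $B\cap X_{2J-j}$. Extend that labeling realizably to all of $B\cap X_{2J-j}$. The scanned record is then one of at most $M+1$ initial parts of the record obtained from the extended labeling. Sauer's lemma gives the bound. Finally, apply Cauchy--Schwarz and Lemma~\ref{lem:moment} to $\E[(1+n_j)(1+n_{2J-j})^v]$.
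\end{proof}

\begin{lemma}[Summing over Levels and Copies]\label{lem:sum}
Let $r\ge2$ be an integer. Every level of a nontrivial copy satisfies
\[
(1+L2^{-j})\,\mu_j^{r-1}\le2^rL+4N^r.
\]
The sum of $L+N^r$ over all nontrivial copies is at most $\lambda^{\cO(r)}(T+(T/R)^r)$.
\end{lemma}
\begin{proof}
If $\mu_j\le2$, the left side is at most $2^rL$. Otherwise $L2^{-j}\ge L2^{j-2J}>1$, so $(1+L2^{-j})\mu_j\le4L^22^{-2J}\le4N^2$. Multiply by $\mu_j^{r-2}\le N^{r-2}$.

By \eqref{eq:scale} and \eqref{eq:Jbounds}, a copy of depth $k$ has $N\le1+\lambda^{\cO(1)}(T/R)b^{-k/2}$. There are at most $b^k<T$ such copies. They contribute at most
\[
2T+\lambda^{\cO(r)}\big(b^k+(T/R)^rb^{k(1-r/2)}\big)\le\lambda^{\cO(r)}\big(T+(T/R)^r\big).
\]
Sum over the at most $\lambda$ nontrivial depths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the stream learner obtained from $\cA$ at every level, and put $v=\vc$ in the analysis. Lemma~\ref{lem:regret} gives the regret bound. On any round, at most one copy per depth is running, and each has $N\le\lambda^{\cO(1)}T/R$. Lemmas~\ref{lem:prefixes} and~\ref{lem:moment} therefore bound the number of active prefixes.

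List the realizable labelings one point at a time, testing both extensions of each labeling found so far. This needs no knowledge of $v$ and uses at most $2(1+n_J)^{v+1}$ queries per listing.

Implement scans by caching the prediction for each level, record and stream position. Apart from one prediction per scan for the extra instance, level $j$ computes at most $n_jm_j$ predictions. Each runs $\cA$ for at most $M+1$ rounds and so costs at most $(M+1)Q_{\cA}$ queries. By Lemma~\ref{lem:work} and the first part of Lemma~\ref{lem:sum} with $r=v+1$, a copy makes $\lambda^{\cO(v)}(L+N^{v+1})(1+Q_{\cA})$ queries in expectation, excluding its fallback. The second part of Lemma~\ref{lem:sum} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

We give cheaper implementations of listing (Lemma~\ref{lem:list}) and scanning (Lemma~\ref{lem:scan}), and then repeat the count.

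\begin{lemma}[Listing Realizable Labelings]\label{lem:list}
Given an integer $v\ge\max\{1,\vc\}$ and instances $z_1,\ldots,z_n$, a deterministic algorithm lists all their realizable labelings using $\cO(v(2n)^v\log^3(n+1))$ weak consistency queries.
\end{lemma}
\begin{proof}
Let $\Pi\subseteq\{0,1\}^n$ be the set to be listed. If $n\le v$, query all $2^n\le(n+1)^v$ labelings. Otherwise, split the instances into two halves and list each recursively. The product $P$ of the two lists contains $\Pi$ and has size at most $(n+1)^{2v}$.

\emph{Extending a partial labeling.}
Suppose that $\sigma$ is a realizable labeling of some positions. Let $g$ be the coordinatewise majority of the members of $P$ that agree with $\sigma$. By binary search, find the least $i$ such that $\sigma$ together with $g_1,\ldots,g_i$ is unrealizable. If there is no such $i$, then $g\in\Pi$ extends $\sigma$. Otherwise add the labels $g_1,\ldots,g_{i-1},1-g_i$ to $\sigma$ and repeat. The labeling stays realizable, so some member of $P$ always agrees with it. The number of such members at least halves on each repetition. We therefore find an extension in $\Pi$ with $\cO(v\log^2(n+1))$ queries.

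\emph{Finding all projections on $v+1$ positions.}
For $Y\subseteq[n]$ with $|Y|=v+1$ and $p\in\{0,1\}^Y$, consider the polynomial
\[
\chi_{Y,p}(g)=\prod_{i\in Y}(g_i+p_i+1)
\]
over $\mathbb F_2$. It equals $1$ exactly when $g|_Y=p$. For $p\ne p'$, the leading terms cancel in $\chi_{Y,p}+\chi_{Y,p'}$, so this sum has degree at most $v$.

Maintain a set $H\subseteq\Pi$ and a linear space $U$ of multilinear polynomials of degree at most $v$ that vanish on $\Pi$. Initially $H=\emptyset$ and $U=\{0\}$. While there are $Y$ and distinct $p,p'\notin H|_Y$ with $\chi_{Y,p}+\chi_{Y,p'}\notin U$, query both patterns.
\begin{itemize}[itemsep=0pt]
\item If one is realizable, extend it to a member of $\Pi$ and add that member to $H$.
\item If neither is, add $\chi_{Y,p}+\chi_{Y,p'}$ to $U$ and take the span.
\end{itemize}
Each iteration increases $|H|$ or $\dim U$. Both are at most $(n+1)^v$.

At termination, $H|_Y=\Pi|_Y$ for every $Y$. To see this, let $p\notin H|_Y$. If $p$ is the only pattern missing from $H|_Y$, then $p\notin\Pi|_Y$ because $Y$ is not shattered. Otherwise take another missing pattern $p'$. The polynomial $\chi_{Y,p}+\chi_{Y,p'}$ lies in $U$, so it vanishes on $\Pi$. It equals $1$ on every extension of $p$, so again $p\notin\Pi|_Y$.

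\emph{Finishing.}
The set of all $g\in\{0,1\}^n$ with $g|_Y\in H|_Y$ for every $Y$ contains $\Pi$ and shatters no $v+1$ positions. It has at most $(n+1)^v$ members by Sauer's lemma. Query each of them.

Excluding recursion, we used $\cO(v(n+1)^v\log^2(n+1))$ queries. The recursion has depth $\cO(\log(n+1))$. At each depth, the subproblem sizes $n'\ge1$ sum to at most $n$, so $\sum(n'+1)^v\le(2n)^v$.
\end{proof}

For scanning, we need the following form of the result of Kozachinskiy and Steifer.

\begin{lemma}[{\cite[Theorem 1 and its proof]{KS24}}]\label{lem:ks}
For every $d$, there is a deterministic online algorithm with the following properties. It stores the list of its $m$ mistakes so far, and concepts $h_1,\ldots,h_m\in\cC$. Here $h_r$ is supplied after the $r$th mistake and is an arbitrary concept that labels the first $r$ mistakes correctly. Its prediction on $x$ depends only on the labels of the stored examples and on the values of $h_1,\ldots,h_m$ at the stored instances and at $x$. If $\lit\le d$, it makes at most $M=\cO(256^d)$ mistakes on every realizable sequence, whichever concepts are supplied.
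\end{lemma}

We fix this $M$, and may assume that $M\ge d$.

\paragraph{Completion rules.}
A \emph{completion rule} $E$ takes a realizable sample $\sigma$ and a stream $z_{1:i}$. It returns a label $E(\sigma;z_{1:i})$ for $z_i$ that can be added to $\sigma$ without losing realizability.

Each completion rule defines a stream learner $\cB[E]$. To a valid record with $m$ entries we attach $m$ \emph{rows} $\sigma_1,\ldots,\sigma_m$, each a realizable labeling of the record's instances. To predict at position $i$, apply the rule of Lemma~\ref{lem:ks}, using $\sigma_r$ for the stored values of $h_r$ and $E(\sigma_r;z_{1:i})$ for its value at $z_i$. When position $i$ is appended to the record, extend each old row by that value. Then add a new row equal to the labeled record itself. All rows remain realizable, and they are determined by the record and the stream.

The learner $\cB[E]$ has mistake bound $M$. Indeed, given a valid record, choose for each $r$ a concept $h_r$ that realizes its $r$th row. This concept agrees with the first $r$ entries of the record. When supplied with these concepts, the algorithm of Lemma~\ref{lem:ks} errs on every entry of the record.

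\begin{lemma}[Stream Learners with Cheap Scans]\label{lem:scan}
Suppose that $\vc\le v$, $\lit\le d$ and $2\le v\le d+1$. For every $q=2^h$ with $h\ge0$ an integer, there is a stream learner with mistake bound $M$ and the following property. On a growing stream of final length $n$, any $K$ scans that involve at most $m$ distinct records can be carried out with
\[
(h+2)^{\cO(d)}\big(K+nm/q+nq^{v-1}\big)
\]
weak consistency queries in total.
\end{lemma}
\begin{proof}
\emph{Construction.}
Let $\rho=\lceil\log_2(h+1)\rceil$. For $0\le p\le\rho$, put $h_p=\lfloor h/2^p\rfloor$ and $q_p=2^{h-h_p}$. Then $q_0=1$, $q_\rho=q$, and $q_{p-1}$ divides $q_p$. Since $h_{p-1}\le2h_p+1$ and $v\ge2$,
\begin{equation}\label{eq:segments}
q_p^v/q_{p-1}=q^{v-1}2^{h_{p-1}-vh_p}\le2q^{v-1}.
\end{equation}
Cut the positions into consecutive \emph{$p$-segments} of length $q_p$.

We define completion rules $E_0,\ldots,E_\rho$. The rule $E_0$ returns $0$ if that label preserves realizability, and returns $1$ otherwise. For $p\ge1$, the rule $E_p(\sigma;\cdot)$ labels each $p$-segment separately, from left to right. It uses $\cB[E_{p-1}]$ as a \emph{guide}, whose record is empty at the start of the segment. At each position it assigns the guide's prediction, provided that this label is jointly realizable with $\sigma$ and the labels already assigned in the segment. Otherwise it assigns the opposite label and appends that pair to the guide's record. We call this an \emph{override}.

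The assigned labels are jointly realizable with $\sigma$, and they do not depend on later instances. So $E_p$ is a completion rule. The guide's record stays valid, so there are at most $M$ overrides per segment. Our stream learner is $\cB[E_\rho]$.

\emph{Tasks.}
A \emph{$p$-task} $(\sigma,I)$ computes $E_p(\sigma;\cdot)$ on the available positions of a $p$-segment $I$. During a scan, the extra instance is treated as the last available position. A task is \emph{open} if its segment contains that position, and \emph{closed} if its segment lies before it. The answer to a closed task never changes, so we cache it and execute it only once.

A $0$-task takes one query. For $p\ge1$, a $p$-task proceeds in phases, as long as unassigned positions remain. A phase calls the $(p-1)$-tasks for each row of the guide's current record and each available $(p-1)$-segment in $I$. This gives the guide's predictions, with that record, on the rest of $I$. Unrealizability is preserved when labels are added. Hence a binary search with at most $h+1$ queries finds the next override, or shows that there is none. The subtasks already called also give the rows of the extended record. There are at most $M+1$ phases. So each task makes at most $(M+1)(h+1)$ queries of its own.

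To scan a record $s$, process its initial parts in order of length. For each row of each initial part, call the $\rho$-tasks on all available $\rho$-segments. This yields the rows of the next initial part and, in the end, the required predictions. It involves at most $(M+1)^2$ rows. We now count the executed tasks.

\emph{Open tasks.}
A scan calls at most $(M+1)^2$ open tasks directly, and so does an open task. A closed task calls none. The number of open tasks is therefore at most $2K(M+1)^{2\rho+2}$.

\emph{Closed $\rho$-tasks.}
There are at most $(M+1)^2m$ relevant rows and $n/q$ complete $\rho$-segments. This gives at most $(M+1)^2nm/q$ tasks.

\emph{Closed $(p-1)$-tasks, for $1\le p\le\rho$.}
Fix a complete $(p-1)$-segment $I'$, and let $I$ be the $p$-segment that contains it. A task $(\sigma',I')$ is called only by a $p$-task on $I$, and $\sigma'$ is a row of the guide's record at the start of a phase. That record comes from training the guide on a realizable labeling of an initial part of $I$. It depends on the calling task only through this labeling. The initial part does not include the extra instance, because no phase starts after the last available position.

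Extend the labeling realizably to all positions of $I$ in the final stream. The record is an initial part of the one obtained from the extended labeling. By Sauer's lemma, at most $(M+1)(q_p+1)^v$ records arise in this way over all scans, and each has at most $M$ rows. There are at most $n/q_{p-1}$ choices of $I'$. By \eqref{eq:segments}, the number of closed $(p-1)$-tasks is at most
\[
(M+1)^2(q_p+1)^v\,n/q_{p-1}\le2^{v+1}(M+1)^2\,nq^{v-1}.
\]

Finally, $2^\rho\le2(h+1)$ and $M=2^{\cO(d)}$, so
\[
(M+1)^{2\rho}\le(2h+2)^{2\log_2(M+1)}=(h+2)^{\cO(d)}.
\]
The factors $M+1$, $2^v$, $\rho$ and $h+1$ are also at most $(h+2)^{\cO(d)}$. Adding the counts and multiplying by the cost of one task proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Use $M=\cO(256^d)$ from Lemma~\ref{lem:ks}. For a large enough universal $C$, the assumption on $R$ implies $R\ge17\sqrt{\lambda T}$. If $v=1$, replace $v$ by $2$. This changes the claimed bound by at most a factor of two, since $(T/R)^2\le T$. Now $2\le v\le d+1\le\lambda$.

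Run \texttt{LAMP} with the listing procedure of Lemma~\ref{lem:list}. At level $j$ of each copy, use the stream learner of Lemma~\ref{lem:scan}, where $q$ is the power of two in $[\mu_j,2\mu_j)$. Then $h=\cO(\log T)$. Lemma~\ref{lem:regret} bounds the expected regret by $R$.

By Lemma~\ref{lem:moment}, the listings of one copy cost $\lambda^{\cO(v)}N^v$ queries in expectation. By Lemma~\ref{lem:work}, the expected number of its scans and direct queries is at most $\lambda^{\cO(v)}(L+N^v)$. The remaining terms in Lemma~\ref{lem:scan} satisfy
\[
\E\big[n_jm_j/q+n_jq^{v-1}\big]\le\lambda^{\cO(v)}(1+L2^{-j})\,\mu_j^{v-1}\le\lambda^{\cO(v)}(L+N^v),
\]
by Lemma~\ref{lem:work} and Lemma~\ref{lem:sum} with $r=v$. Sum over the at most $\lambda+1$ levels, and then over copies using Lemma~\ref{lem:sum}. The expected total is at most
\[
(\log T)^{\cO(d)}\lambda^{\cO(v)}\big(T+(T/R)^v\big)\le(2^d\log T)^{\cO(d)}\big(T+(T/R)^v\big).\qedhere
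\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Identify $T$ distinct instances with $[T]$, and present $x_t=t$. For $k\ge1$ and $S\subseteq[T]$, let
\[
\cC^k_S=\{\mathbf 1_A:A\subseteq\mathcal X,\ |A|<k\}\cup\{\mathbf 1_S\}.
\]
This class lies in $\mathcal F_{k,k}$. Indeed, a learner that knows $S$ can predict $1$ only on points already seen to be positive, until $k$ distinct positive points have appeared. After that, the target must be $\mathbf 1_S$. This learner makes at most $k$ mistakes.

Let $\epsilon=2R/T\le\frac12$ and $\gamma=2\epsilon$. Draw independent fair labels $y_1,\ldots,y_T$. Put each $t$ with $y_t=1$ into $S$ independently with probability $\gamma$. The pairs $(y_t,\mathbf 1_S(t))$ are independent over $t$, and $\PP(t\in S)=\epsilon$.

Fix a learner with regret at most $R$ on $\mathcal F_{k,k}$. Run it twice, with the same labels and the same random seed. The \emph{real run} uses the oracle for $\cC_S^k$ and predicts $\hat y_t$. The \emph{null run} uses the oracle for $\cC_\emptyset^k$ and predicts $\hat y_t^0$. Let $D$ be the event that the two oracles disagree on some query of the null run. The runs coincide until the first such query.

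\emph{The learner must detect $S$.}
Define
\[
\psi_t(0)=\I[t\in S],\qquad \psi_t(1)=\frac\epsilon{1-\epsilon}\,\I[t\notin S].
\]
Both values lie in $[0,1]$. Given $S$, the seed and $y_{1:t-1}$, the expectation of $\ell_t(\beta)-\ell_t(\mathbf 1_S(t))$ is $\psi_t(\beta)$. Since $\mathbf 1_S$ belongs to the class of the real run, $R\ge\E\sum_t\psi_t(\hat y_t)$.

Let $\Delta=\sum_t\psi_t(\hat y_t^0)$. The prediction $\hat y_t^0$ depends only on the seed and $y_{1:t-1}$. So each summand has conditional mean $\epsilon$, given the seed and the earlier pairs. It follows that $\E\Delta=\epsilon T=2R$ and $\operatorname{Var}\Delta\le\epsilon T=2R$. As $R\ge1$, we have $\E\Delta^2\le6R^2$. By Cauchy--Schwarz,
\[
R\ge\E\big[\Delta\,\I[D^c]\big]\ge2R-\sqrt{6R^2\,\PP(D)}.
\]
Hence $\PP(D)\ge1/6$.

\emph{Detection takes many queries.}
Condition on the seed and on all labels. This fixes the queries of the null run. The oracles can disagree on a query only if it labels at least $k$ distinct points positive and all of them lie in $S$. For each query, this has conditional probability at most $\gamma^k$.

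The null run therefore makes at least $\PP(D)\gamma^{-k}\ge\gamma^{-k}/6$ queries in expectation. Taking $k=v+1$ and averaging over the labels proves (b).

For (a), take $k=v$ and $K=\lfloor\gamma^{-v}/12\rfloor$. The oracles disagree on one of the first $K$ null queries with probability at most $1/12$. So, with probability at least $1/6-1/12$, their first disagreement occurs at a later query. On that event, the real run makes at least $K+1\ge\gamma^{-v}/12$ queries. Its expected number of queries is thus at least $\gamma^{-v}/144$. By averaging, the same holds for some fixed $S$ and fixed labels.

\emph{The linear term.}
Keep the fair labels, but now let $S=\{t:y_t=1\}$ and use the class $\cC_S^1\in\mathcal F_{v,v}$. For each finite bit string $\pi$, simulate the learner with oracle answers read from $\pi$, and predict $0$ from any point at which the simulation cannot continue. Let $\Gamma_\pi$ be $T/2$ minus the loss of this predictor. The loss is binomial with parameters $T$ and $\frac12$, so $\E e^{\Gamma_\pi}\le e^{T/8}$.

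Let $\pi^*$ be the actual string of answers. Since $\sum_\pi4^{-|\pi|}=2$,
\[
\E\big[4^{-|\pi^*|}e^{\Gamma_{\pi^*}}\big]\le2e^{T/8}.
\]
The sequence is realizable, so $\E\Gamma_{\pi^*}\ge T/2-R\ge T/4$. Jensen's inequality now gives
\[
\frac T4-\E|\pi^*|\ln4\le\frac T8+\ln2.
\]
Therefore $\E|\pi^*|\ge T/12-1/2$. Averaging over the labels completes the proof.
\end{proof}

\end{document}
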